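# An ω-k-section rule ensuring convergence of the simplicial algorithm without strict convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we remove strict convexity from the convergence theorem of Kuno-Ishihama [6] for the simplicial algorithm with ω-k-section, by changing the choice of the face that carries the subdivision point. The new choice uses only the current simplex, its relaxed solution and values of the objective function. For every $k\ge2$, the algorithm then converges for every continuous convex function on the initial simplex and every nonempty compact feasible set in it, provided that the relaxed problems are solved exactly. For a tolerance $\varepsilon>0$, we bound the depth of the search tree independently of the feasible set. When the gradient is Lipschitzian on $\mathbb R^n$, the bound is polynomial in the dimension $n$, in $1/\varepsilon$ and in the scaled Lipschitz constants. We also prove that some change of rule is necessary: for every $k\ge2$ and $n\ge2k+6$, the original rule fails on a convex maximization problem over a polytope, however ties are broken.

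**Key words:** Global optimization, convex maximization, branch-and-bound, simplicial algorithm, ω-k-section.

## 1 Introduction

The simplicial algorithm of Horst [1] maximizes a convex function by covering the feasible set with simplices and replacing the function on each of them with its affine interpolant. Bisection of the longest edge makes the algorithm converge because nested simplices shrink to a point, and the classical hybrid rules resort to it for the same reason [2, 10]. Bisection, however, takes no notice of the point ω at which the upper bound is attained. The ω-subdivision rule splits the simplex at that point into as many as $n+1$ pieces. Locatelli-Raber [7] proved its convergence for convex maximization over a polytope, and Raber [9] also studied it under nonlinear constraints. Kuno-Buckland [4] introduced ω-bisection, which cuts through ω but produces only two pieces. Kuno-Ishihama adapted this rule to the conical algorithm [5] and extended it to ω-k-section, which produces at most $k$ pieces [6]. Their convergence theorem, Theorem 4.4 in [6], requires a strictly convex objective function, a full-dimensional polytope, and a penalized relaxation defined through a Lipschitz constant. Kuno [3] later modified the bounding process and extended ω-subdivision to suit it. To our knowledge, the published work does not decide whether ω-k-section needs strict convexity.

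In this paper, we show that the rule of [6] does need it, and that another ω-k-section rule does not. The new rule selects its subdivision point by the same formula as in [6], but on a different face. It never falls back on longest-edge bisection, does not perturb the objective function, and passes no information from a simplex to its children. With exactly solved relaxations, it converges for any continuous convex function and any nonempty compact feasible set, without a penalty term. At this level of generality even ω-subdivision can fail to terminate. Section 2 states the problem and recalls the rule of [6]. Section 3 studies the error of the relaxation. Section 4 introduces the new rule and proves its convergence, together with bounds on the depth of the search tree. Section 5 gives the counterexamples for the earlier rules, and Section 6 lists what remains open.

## 2 Convex maximization and ω-k-section

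We deal with the problem

$$\left|\begin{array}{ll}\text{maximize}&F(\mathbf x)=f(\mathbf x)+\varphi(\mathbf x)\\ \text{subject to}&\mathbf x\in D,\end{array}\right.\tag{1}$$

under the following conditions:

(C1) $D$ is a nonempty compact subset of an $n$-simplex $\Delta^1\subset\mathbb R^n$.

(C2) $f$ is convex and continuous on $\Delta^1$.

(C3) $\varphi:D\to\mathbb R$ is upper semicontinuous.

Let $F^*$ denote the optimal value. The term $\varphi$ is never approximated. It is zero in ordinary convex maximization, and it can represent the contribution of linear variables on which no branching is done. We write $N=n+1$ and let $\mathbf e\in\mathbb R^N$ be the all-ones column vector. For $\mathbf y\ge\mathbf0$, we denote by $|\mathbf y|$ the sum of its components.

BOUNDING AND BRANCHING

For an $n$-simplex $\Delta\subset\Delta^1$ with vertices $\mathbf v_1,\dots,\mathbf v_N$, let $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]$ and $\mathbf d=[f(\mathbf v_1),\dots,f(\mathbf v_N)]$. The usual relaxation is

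$$(\mathrm R_\Delta)\ \left|\begin{array}{ll}\text{maximize}&\mathbf d\boldsymbol\lambda+\varphi(\mathbf V\boldsymbol\lambda)\\ \text{subject to}&\mathbf V\boldsymbol\lambda\in D,\quad|\boldsymbol\lambda|=1,\quad\boldsymbol\lambda\ge\mathbf0.\end{array}\right.$$

This is a linear program if $D$ is a polytope and $\varphi$ is linear, and a convex program if $D$ is convex and $\varphi$ is concave. It has an optimal solution whenever $D\cap\Delta\ne\emptyset$, and we assume that one is computed exactly. We denote this solution by $\boldsymbol\lambda$ and its value by $\beta$, and put

$$\boldsymbol\omega=\mathbf V\boldsymbol\lambda,\qquad J=\{j\mid\lambda_j>0\}.$$

For $K\subset J$ with $2\le|K|\le k$, let

$$\mathbf u_K=\sum_{j\in K}\lambda_j\mathbf v_j\Big/\sum_{j\in K}\lambda_j.\tag{2}$$

Replacing $\mathbf v_j$ with $\mathbf u_K$, for each $j\in K$ in turn, partitions $\Delta$ into $|K|$ subsimplices, all of which contain $\boldsymbol\omega$. By an *ω-k-section rule* we mean a method of choosing $K$.

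THE RULE OF KUNO-ISHIHAMA

In [6], the set $K$ maximizes

$$\rho_K=\min\{\|\mathbf v_j-\mathbf u_K\|\mid j\in K\}\tag{3}$$

among the subsets of $J$ with $\min\{k,|J|\}$ elements. The setting there is $\varphi=0$ and $D=\{\mathbf x\mid\mathbf A\mathbf x\le\mathbf b\}\subset\Delta^1$. The assumptions (A1)–(A3) of [6] are that $f$ is convex on an open convex set containing $\Delta^1$, that $\mathbf0\in\operatorname{int}D$, and that $f\ge0$ on $\Delta^1$. The relaxation is

$$(\mathrm{PL})\ \left|\begin{array}{ll}\text{maximize}&\mathbf d\boldsymbol\lambda-M\tau\\ \text{subject to}&\mathbf A\mathbf V\boldsymbol\lambda\le\mathbf b,\quad|\boldsymbol\lambda|+\tau=1,\quad\boldsymbol\lambda\ge\mathbf0,\quad\tau\ge0.\end{array}\right.$$

Here $M\ge L\max\{\|\mathbf x\|\mid\mathbf x\in\Delta^1\}$, where

$$L=\frac{\max\{f(\mathbf x)\mid\mathbf x\in(1+\delta)\Delta^1\}}{\delta\operatorname{dist}(\mathbf0,\partial\Delta^1)}$$

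for a small $\delta\in(0,1)$ is a Lipschitz constant of $f$ on $\Delta^1$ (Proposition 2.1 in [6]). A simplex with $\tau>\delta$ misses $D$ (Lemma 3.1 in [6]) and is discarded. The algorithm starts from the incumbent $\mathbf0$ and always subdivides a simplex with the largest bound. Theorem 4.4 in [6] states that, if $f$ is also strictly convex and the tolerance is zero, then the output, or else every accumulation point of the incumbents, is optimal.

## 3 Error of the relaxation

We define the *gap function* of $\Delta$ on $\mathbb R^N_+$ by $h(\mathbf0)=0$ and

$$h(\mathbf y)=\mathbf d\mathbf y-|\mathbf y|\,f(\mathbf V\mathbf y/|\mathbf y|),\qquad\mathbf y\ne\mathbf0.$$

The solution of $(\mathrm R_\Delta)$ clearly satisfies

$$|\boldsymbol\lambda|\le1,\qquad\boldsymbol\omega\in D,\qquad\beta\le F(\boldsymbol\omega)+h(\boldsymbol\lambda),\qquad\beta\ge F(\mathbf x)\quad\forall\mathbf x\in D\cap\Delta.\tag{4}$$

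Let $\Omega$ be the difference between the maximum and the minimum of $f$ on $\Delta^1$, and let $R$ be the diameter of $\Delta^1$.

**Lemma 3.1.** *The function $h$ is positively homogeneous and componentwise nondecreasing, and $0\le h(\mathbf y)\le\Omega|\mathbf y|$. There is a function $\psi$ on $(0,1]$, depending only on $f$ and $\Delta^1$, such that $\psi(s)\to0$ as $s\to0$ and*

$$h(\mathbf y+\mathbf z)\le h(\mathbf y)+\psi(s)\qquad\text{if }\ \mathbf y,\mathbf z\ge\mathbf0,\ |\mathbf y|\le1,\ |\mathbf z|\le s.\tag{5}$$

*If $f$ has a Lipschitz constant $L$ on $\Delta^1$ and $\Lambda\ge LR$, we can take $\psi(s)=2\Lambda s$.*

*Proof.* Homogeneity and the upper bound are immediate. Convexity of $f$ gives $h\ge0$ and $h(\mathbf y+\mathbf z)\ge h(\mathbf y)+h(\mathbf z)$, and hence monotonicity.

Let $m(t)$ be the maximum of $|f(\mathbf x)-f(\mathbf x')|$ over $\mathbf x,\mathbf x'\in\Delta^1$ with $\|\mathbf x-\mathbf x'\|\le tR$. For $\mathbf y\ne\mathbf0$, put $\mathbf x=\mathbf V\mathbf y/|\mathbf y|$ and $\mathbf x'=\mathbf V(\mathbf y+\mathbf z)/|\mathbf y+\mathbf z|$. Then

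$$\begin{aligned}h(\mathbf y+\mathbf z)-h(\mathbf y)&=\mathbf d\mathbf z-|\mathbf z|f(\mathbf x')+|\mathbf y|\big(f(\mathbf x)-f(\mathbf x')\big)\\&\le\Omega s+|\mathbf y|\,m\big(|\mathbf z|/|\mathbf y+\mathbf z|\big).\end{aligned}$$

For $\mathbf y=\mathbf0$ the same bound holds without the last term. That term is at most $m(\sqrt s)$ if $|\mathbf y|\ge\sqrt s$, and at most $\Omega\sqrt s$ otherwise. Thus $\psi(s)=\Omega(s+\sqrt s)+m(\sqrt s)$ works, by uniform continuity. In the Lipschitzian case $\Omega\le\Lambda$ and $m(t)\le\Lambda t$, so each of the two terms is at most $\Lambda s$. □

It is standard that the bounds decrease along nested simplices [2]. The next lemma records by how much.

**Lemma 3.2.** *Let $\Delta'\subset\Delta$ be an $n$-simplex, whose data are marked with primes. Write $\mathbf V'=\mathbf V\mathbf P$, where the column $\mathbf p_j$ of $\mathbf P$ consists of the barycentric coordinates of $\mathbf v'_j$ in $\Delta$. Then*

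$$h(\mathbf P\mathbf y)=h'(\mathbf y)+\sum_{j=1}^Ny_jh(\mathbf p_j),\qquad\forall\mathbf y\ge\mathbf0.\tag{6}$$

*If the relaxed problem of $\Delta'$ is feasible, then*

$$0\le\sum_{j=1}^N\lambda'_jh(\mathbf p_j)\le\beta-\beta'.\tag{7}$$

*Proof.* The $j$th component of $\mathbf d\mathbf P-\mathbf d'$ is $h(\mathbf p_j)$. Since $|\mathbf P\mathbf y|=|\mathbf y|$ and $\mathbf V\mathbf P\mathbf y=\mathbf V'\mathbf y$, we obtain (6). For the same reasons, $\mathbf P\boldsymbol\lambda'$ is feasible for the relaxed problem of $\Delta$, with value $\beta'+\sum_j\lambda'_jh(\mathbf p_j)$. □

**Remark 3.3.** Section 4 uses nothing about the relaxation except (4) and (7). Both hold for (PL) under (A1)–(A3). Indeed, the proof of (7) applies to $(\mathbf P\boldsymbol\lambda',\tau')$. In (4), only the third relation needs checking. For a simplex that is not discarded, $\bar{\boldsymbol\omega}=\boldsymbol\omega/(1-\tau)$ satisfies

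$$f(\boldsymbol\omega)\ge f(\bar{\boldsymbol\omega})-M\tau\ge(1-\tau)f(\bar{\boldsymbol\omega})-M\tau=\beta-h(\boldsymbol\lambda).$$

## 4 Simplicial algorithm based on the gap function

For an index set $I$, let $\boldsymbol\lambda_I$ be obtained from $\boldsymbol\lambda$ by setting the components outside $I$ to zero. Put

$$\gamma(I)=h(\boldsymbol\lambda_I),\qquad\Gamma=\gamma(J)=h(\boldsymbol\lambda).$$

The set function $\gamma$ is nondecreasing, and it vanishes on sets with fewer than two elements. It is tempting to choose $K$ with the largest $\gamma(K)$. However, $f$ may be affine on every face with $k$ vertices while $\Gamma>0$, and then this criterion says nothing. Step (S3) of the following rule handles that situation. The rule is applied only when $\Gamma>0$.

**(S1)** Let $\theta$ be the largest of the numbers $\lambda_j$, $j\in J$, for which $H=\{\ell\mid\lambda_\ell\ge\theta\}$ satisfies $\gamma(H)\ge\Gamma/2$. Put $\kappa=\theta^{N+4}$.

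**(S2)** Let $B$ maximize $\gamma$ among the two-element subsets of $H$. If $\gamma(B)\ge\kappa^n\Gamma$, choose any $K$ with $B\subset K\subset H$ and $|K|=\min\{k,|H|\}$.

**(S3)** Otherwise, start from $I=H$. As long as some $q\in I$ satisfies $\gamma(I\setminus\{q\})\ge\kappa\gamma(I)$, delete such a $q$ from $I$. Then choose any $K\subset I$ with $|K|=\min\{k,|I|\}$.

Since $\gamma(H)>0$, we have $|H|\ge2$ and $\theta\le1/2$. In (S3) the value $\gamma(I)$ stays positive, so $|I|\ge2$. Hence $2\le|K|\le k$ and $K\subset H$ in both cases. The rule needs $O(n^2)$ evaluations of $f$, whatever $k$ is.

For the analysis, we attach to each subdivision the number

$$\sigma=\begin{cases}\gamma(K)&\text{if $K$ is chosen in (S2),}\\ \kappa\gamma(I)\ \text{ for the final set }I&\text{if $K$ is chosen in (S3).}\end{cases}$$

**Lemma 4.1.** *It holds that $\sigma\ge\max\{\kappa^N\Gamma,\ \gamma(B)^2/\Gamma\}$. Moreover, if $\theta_0\in(0,1/N]$ and $\psi(N\theta_0)\le\Gamma/2$, then $\theta\ge\theta_0$.*

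*Proof.* In (S2) we have $\sigma\ge\gamma(B)\ge\kappa^n\Gamma$ and $\gamma(B)\le\Gamma$, which give both bounds. In (S3) at most $n-1$ indices are deleted, so $\gamma(I)\ge\kappa^{n-1}\Gamma/2\ge\kappa^n\Gamma$. Therefore $\sigma\ge\kappa^N\Gamma\ge\kappa^{2n}\Gamma>\gamma(B)^2/\Gamma$.

By the maximality of $\theta$, the set $H'=\{j\mid\lambda_j>\theta\}$ satisfies $\gamma(H')<\Gamma/2$. If $\theta<\theta_0$, the components of $\boldsymbol\lambda$ outside $H'$ sum to at most $N\theta_0$. Then (5) yields $\Gamma\le\gamma(H')+\psi(N\theta_0)<\Gamma$, which is impossible. □

DECREASE OF THE BOUND ALONG NESTED SIMPLICES

Nested simplices need not shrink to a point under this rule. We show instead that their bounds must fall by a definite amount within a fixed number of subdivisions. Our treatment of (S2) is a quantitative form of the argument in Lemma 3.6 of [6], namely that subdivision points must reappear in the support of later solutions. For (S3) we use a potential function.

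**Theorem 4.2.** *Let $\Delta^{(0)}\supset\dots\supset\Delta^{(W)}$ be simplices with feasible relaxed problems, each obtained from its predecessor by (S1)–(S3). Suppose that $\theta\ge\theta_0>0$ and $\sigma\ge\sigma_0>0$ in all these subdivisions, and let $\eta\in(0,1/N]$ satisfy $\psi(N\eta)\le\sigma_0/2$. If*

$$W=\Big\lceil N^2\log_2\frac4{\eta\theta_0}\Big\rceil,\tag{8}$$

*then $\beta^{(0)}-\beta^{(W)}\ge\theta_0\sigma_0$.*

*Proof.* Assume that $\beta^{(0)}-\beta^{(W)}<\theta_0\sigma_0$. Throughout the proof, $h$ is the gap function of $\Delta^{(0)}$. At stage $t$, the symbols $\boldsymbol\lambda,\gamma,\theta,\kappa,H,K$ refer to $\Delta^{(t)}$, and $\mathbf p_j$ is the vector of barycentric coordinates in $\Delta^{(0)}$ of the $j$th vertex of $\Delta^{(t)}$. For any index set $I$, put $\mathbf y_I=\sum_{j\in I}\lambda_j\mathbf p_j$. Since $\beta^{(t)}\ge\beta^{(W)}$ and $\theta_0\le1/2$, Lemma 3.2 gives

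$$\sum_j\lambda_jh(\mathbf p_j)<\theta_0\sigma_0,\qquad\gamma(I)\le h(\mathbf y_I)\le\gamma(I)+\sigma_0/2.\tag{9}$$

The passage to $\Delta^{(t+1)}$ replaces one column $\mathbf p_j$, $j\in K$, with $\mathbf p=\mathbf y_K/\sum_{\ell\in K}\lambda_\ell$. Since $K\subset H$ and $|\boldsymbol\lambda|\le1$, we have

$$\mathbf p+\eta\mathbf e\ge\theta(\mathbf p_\ell+\eta\mathbf e),\qquad\forall\ell\in K.\tag{10}$$

Let $p_{a\ell}$ denote the $a$th component of $\mathbf p_\ell$, and define

$$\Phi=\sum_{a=1}^N\sum_{\ell=1}^N\log_2(p_{a\ell}+\eta).$$

At every stage, $N^2\log_2\eta\le\Phi\le N^2$.

Suppose first that $K$ is chosen in (S2). Then $h(\mathbf p)\ge h(\mathbf y_K)\ge\gamma(K)\ge\sigma_0$. By the first inequality in (9), the new vertex has weight less than $\theta_0$ at every later stage at which it is present. It therefore never enters $H$ and is never replaced. Consequently, at most $N$ of the $W$ subdivisions are of this type. By (10) with $\ell=j$, each of them decreases $\Phi$ by at most $N\log_2(1/\theta_0)$.

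Suppose next that $K$ is chosen in (S3), with final set $I$. Take $q\in K\setminus\{j\}$ and put $I'=I\setminus\{q\}$. Then $j\in I'$ and $\gamma(I')<\kappa\gamma(I)$. We claim that

$$p_{aq}+\eta>\theta^{-(N+1)}(p_{aj}+\eta)\quad\text{for some }a.\tag{11}$$

If not, then $\mathbf p_q\le\theta^{-(N+1)}(\mathbf p_j+\eta\mathbf e)$. Using $\mathbf p_j\le\mathbf y_{I'}/\theta$ and $\theta\le1/2$, we obtain

$$\mathbf y_I\le\mathbf y_{I'}+\mathbf p_q\le2\theta^{-(N+2)}(\mathbf y_{I'}+\eta\mathbf e)\le\frac1{2\kappa}(\mathbf y_{I'}+\eta\mathbf e).$$

Lemma 3.1 and (9) now give

$$2\kappa\gamma(I)\le h(\mathbf y_{I'}+\eta\mathbf e)\le h(\mathbf y_{I'})+\sigma_0/2\le\gamma(I')+\sigma_0<\kappa\gamma(I)+\sigma_0.$$

This means $\sigma<\sigma_0$, contrary to the hypothesis, and so (11) holds.

By (10) with $\ell=q$ and (11), the subdivision multiplies the entry $p_{aj}+\eta$ by at least $\theta^{-N}$. By (10) with $\ell=j$, it multiplies each of the other $N-1$ entries of $\mathbf p_j+\eta\mathbf e$ by at least $\theta$. Hence $\Phi$ increases by at least $\log_2(1/\theta)\ge1$.

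Comparing these changes with the range of $\Phi$, we see that at most $N^2\log_2(2/\eta)+N^2\log_2(1/\theta_0)$ subdivisions use (S3). Thus

$$W\le N+N^2\log_2\frac2{\eta\theta_0}<N^2\log_2\frac4{\eta\theta_0},$$

which contradicts (8). □

CONVERGENCE OF THE ALGORITHM

With a tolerance $\varepsilon\ge0$ and an integer $k\ge2$, the algorithm reads as follows.

```
algorithm simplicial_gap(D, f, φ, ε, k)
  𝒫 ← ∅;  𝒯 ← {Δ¹};  α ← −∞;
  for i = 1, 2, ... do
    for each Δ ∈ 𝒯 do
      solve the relaxed problem of Δ;
      if this does not show that Δ misses D then
        add Δ to 𝒫, together with its β, λ and ω;
        if F(ω) > α then x ← ω; α ← F(ω); end if
      end if
    end for
    xⁱ ← x;  αⁱ ← α;
    remove from 𝒫 every simplex with β ≤ αⁱ + ε;
    if 𝒫 = ∅ then return xⁱ; end if
    take out of 𝒫 a simplex Δⁱ with the largest bound βⁱ;
    choose K by (S1)–(S3), and subdivide Δⁱ via u_K;
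    let 𝒯 be the set of the |K| subsimplices;
  end for
end.
```

By (4), the selected simplex satisfies $\Gamma\ge\beta^i-\alpha^i>0$, so the rule is applicable. We count depth in the search tree so that $\Delta^1$ has depth one. The following theorem holds whichever optimal solutions of the relaxed problems are returned, and however the free choices in the algorithm are made.

**Theorem 4.3.** *Assume (C1)–(C3). For each $\varepsilon_0>0$ there is a number $T(\varepsilon_0)$, depending only on $\varepsilon_0$, $f$ and $\Delta^1$, such that every simplex selected with $\beta^i-\alpha^i>\varepsilon_0$ has depth at most $T(\varepsilon_0)$. Furthermore:*

*(i) If $\varepsilon>0$, then* simplicial_gap *stops after fewer than $k^{T(\varepsilon)}$ subdivisions, with a point $\mathbf x\in D$ such that $F(\mathbf x)\ge F^*-\varepsilon$.*

*(ii) If $\varepsilon=0$, then either it stops with an optimal solution, or $\alpha^i$ and $\beta^i$ both converge to $F^*$ and every accumulation point of $\{\mathbf x^i\}$ is optimal.*

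*In the setting of [6], under (A1)–(A3) alone, the same is true with (PL) in place of $(\mathrm R_\Delta)$.*

*Proof.* An optimal solution always lies either in a member of $\mathscr P$ or in a simplex removed because of its bound. In the latter case $F^*\le\alpha^i+\varepsilon$. This proves the assertions about the returned point. It also shows that every selected simplex satisfies $\beta^i\ge F^*$. By (4) and Lemma 3.1, we have $\beta^1\le F^*+\Omega$.

Choose $\theta_0\in(0,1/N]$ with $\psi(N\theta_0)\le\varepsilon_0/2$, and put $\sigma_0=\theta_0^{N(N+4)}\varepsilon_0$. Choose $\eta$ and $W$ as in Theorem 4.2. Suppose that $\Delta^i$ has depth $t$ and that $\beta^i-\alpha^i>\varepsilon_0$. Each ancestor of $\Delta^i$ has a bound at least $\beta^i$ and a relaxed solution with $F(\boldsymbol\omega)\le\alpha^i$. It therefore has $\Gamma>\varepsilon_0$, and Lemma 4.1 gives $\theta\ge\theta_0$ and $\sigma\ge\sigma_0$.

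Applying Theorem 4.2 to consecutive blocks of $W$ subdivisions on the path from $\Delta^1$ to $\Delta^i$, we obtain

$$\lfloor(t-1)/W\rfloor\,\theta_0\sigma_0\le\beta^1-\beta^i\le\Omega.$$

Hence

$$t\le T(\varepsilon_0):=W\Big(1+\frac{\Omega}{\theta_0\sigma_0}\Big).\tag{12}$$

Each simplex has at most $k$ children, so fewer than $k^{T(\varepsilon_0)}$ selected simplices satisfy $\beta^i-\alpha^i>\varepsilon_0$. Taking $\varepsilon_0=\varepsilon$ proves (i).

If $\varepsilon=0$ and the algorithm does not stop, the same count for every $\varepsilon_0$ shows that $\beta^i-\alpha^i\to0$. Since $F(\mathbf x^i)=\alpha^i\le F^*\le\beta^i$, both sequences converge to $F^*$. As $D$ is compact and $F$ is upper semicontinuous, every accumulation point of $\{\mathbf x^i\}$ is optimal. The last assertion follows from Remark 3.3. □

**Corollary 4.4.** *Suppose in addition that $f$ has a Lipschitz constant $L$ on $\Delta^1$, and let $\Lambda\ge LR$ and $0<\varepsilon\le\Lambda$. Then we can take*

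$$T(\varepsilon)=(N\Lambda/\varepsilon)^{O(n^2)}.$$

*If, moreover, $f$ is convex on $\mathbb R^n$, its gradient has a Lipschitz constant $L'>0$ there, and $\Lambda\ge L'R^2$, then we can take*

$$T(\varepsilon)=O\big(n^5(\Lambda/\varepsilon)^4\log(N\Lambda/\varepsilon)\big).$$

*The implied constants are absolute.*

*Proof.* Since $\psi(s)=2\Lambda s$, we may use $\theta_0=\varepsilon/(4N\Lambda)$ and $\eta=\sigma_0/(4N\Lambda)$. The first bound then follows from (8), (12) and $\Omega\le\Lambda$.

For the second, let $\mathbf s_j=\nabla f(\mathbf v_j)$. We use the inequality (Theorem 2.1.5 in [8])

$$tf(\mathbf x)+(1-t)f(\mathbf x')-f(t\mathbf x+(1-t)\mathbf x')\ge\frac{t(1-t)}{2L'}\|\nabla f(\mathbf x)-\nabla f(\mathbf x')\|^2,\quad t\in[0,1].$$

For distinct $p,q\in H$ it yields

$$\lambda_p\lambda_q\|\mathbf s_p-\mathbf s_q\|^2\le2L'(\lambda_p+\lambda_q)\gamma(B).$$

On the other hand, convexity gives, with all indices ranging over $H$,

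$$\gamma(H)\le\sum_j\lambda_j\mathbf s_j^{\mathsf T}(\mathbf v_j-\mathbf u_H)=\frac1{|\boldsymbol\lambda_H|}\sum_{p<q}\lambda_p\lambda_q(\mathbf s_p-\mathbf s_q)^{\mathsf T}(\mathbf v_p-\mathbf v_q).$$

We have $\sum_{p<q}\lambda_p\lambda_q\le|\boldsymbol\lambda_H|^2/2$ and $\sum_{p<q}(\lambda_p+\lambda_q)\le n$. The Cauchy-Schwarz inequality therefore shows that

$$\frac{\Gamma^2}4\le\gamma(H)^2\le\frac{R^2}2\sum_{p<q}\lambda_p\lambda_q\|\mathbf s_p-\mathbf s_q\|^2\le n\Lambda\gamma(B).$$

By Lemma 4.1, $\sigma\ge\Gamma^3/(16n^2\Lambda^2)$. The proof of Theorem 4.3 thus remains valid with $\sigma_0=\varepsilon^3/(16n^2\Lambda^2)$. For this value, $W=O(n^2\log(N\Lambda/\varepsilon))$ and $\Omega/(\theta_0\sigma_0)\le64Nn^2(\Lambda/\varepsilon)^4$. □

## 5 Counterexamples for the earlier rules

We now show that strict convexity cannot simply be deleted from Theorem 4.4 in [6]. The relaxed solutions and the maximizers of (3) that cause the failure are unique, so no way of breaking ties avoids it.

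**Theorem 5.1.** *Let $k\ge2$ and $n\ge2k+6$. There are a convex function $f$ on $\mathbb R^n$, a polytope $D$ and a simplex $\Delta^1$ satisfying (A1)–(A3), with optimal value at least $1/4$, for which the following holds. With the rule (3), either of the relaxations (PL) and $(\mathrm R_\Delta)$, and any $\varepsilon\in[0,2/5]$, the algorithm of [6] never terminates, and all its incumbents have value at most $1/10$.*

CONSTRUCTION OF THE INSTANCE

Let $\Sigma_0$ be an $n$-simplex. We divide its vertices into two groups $A^+$ and $A^-$ of $k-1$ points each, seven points $\mathbf w_0,\dots,\mathbf w_6$, two points $\mathbf c$ and $\mathbf o$, and $n-2k-6$ further points. The shape of $\Sigma_0$ will be fixed in Lemma 5.3.

Let $A_t=A^+$ for even $t$ and $A_t=A^-$ for odd $t$, and let $\mathbf a_t$ be the centroid of $A_t$. For $t\ge0$, define

$$\mathbf w_{t+7}=\tfrac12(\mathbf w_t+\mathbf a_{t+1}),\tag{13}$$

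$$\boldsymbol\omega_t=\tfrac12\mathbf c+\tfrac18(\mathbf a_{t+1}+\mathbf w_t)+\tfrac1{12}(\mathbf w_{t+2}+\mathbf w_{t+4}+\mathbf w_{t+6}),\tag{14}$$

and put $\boldsymbol\omega_\infty=\frac12\mathbf c+\frac14(\mathbf a_0+\mathbf a_1)$. Let $\Sigma_{t+1}\subset\Sigma_t$ be obtained from $\Sigma_t$ by replacing the vertex $\mathbf w_t$ with $\mathbf w_{t+7}$.

The vectors $\mathbf r_t=\mathbf w_t-\frac13(2\mathbf a_t+\mathbf a_{t+1})$ satisfy $\mathbf r_{t+7}=\mathbf r_t/2$, and

$$\boldsymbol\omega_t-\boldsymbol\omega_\infty=\tfrac18\mathbf r_t+\tfrac1{12}(\mathbf r_{t+2}+\mathbf r_{t+4}+\mathbf r_{t+6}).$$

Consequently,

$$\boldsymbol\omega_{t+7}-\boldsymbol\omega_\infty=\tfrac12(\boldsymbol\omega_t-\boldsymbol\omega_\infty).\tag{15}$$

Next let $\mathbf o'=2\mathbf o-\mathbf c$. We obtain $\Delta^1$ from $\Sigma_0$ by replacing $\mathbf o$ with $\mathbf o'$, and $\Sigma'$ from $\Sigma_0$ by replacing $\mathbf c$ with $\mathbf o'$. Thus subdividing $\Delta^1$ via $\mathbf o$ yields $\Sigma_0$ and $\Sigma'$. Let $D$ be the convex hull of the following points, which we call the generators:

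- the vertices of $\Sigma_0$ other than $\mathbf c$;
- the points $\boldsymbol\omega_\infty,\boldsymbol\omega_0,\dots,\boldsymbol\omega_6$;
- the points $\mathbf p=\frac23\mathbf a_0+\frac13\mathbf o'$ and $\mathbf q=\frac34\mathbf a_1+\frac14\mathbf o'$.

Then $D\subset\Delta^1$, and every $\boldsymbol\omega_t$ lies in $D$ by (15). The set $D\cap\Sigma_0$ contains a facet of $\Sigma_0$ and the point $\boldsymbol\omega_\infty$ off that facet, so it has interior points. We translate the whole configuration so that one of them is the origin.

We regard the barycentric coordinates in $\Sigma_0$ as affine functions on $\mathbb R^n$. Let $z$ be that of $\mathbf c$, let $\xi_\ell$ be that of $\mathbf w_\ell$, and let $\chi$ be the sum of those of $A^+$. With $\mu_t=64^{-t}/10$, define

$$f=\max\{0,\ 2z-1,\ -z-\chi\}+\sum_{\ell=0}^6\mu_\ell\,\xi_\ell^{42}.$$

This function is convex and nonnegative on $\mathbb R^n$, so (A1)–(A3) hold. Since $2^{42}=64^7$, we have $f(\mathbf w_t)=\mu_t$ for every $t$. Also $f(\mathbf c)=f(\mathbf o')=1$, and $f$ vanishes at the remaining vertices of $\Sigma_0$. Finally, as $z\le1/2$ on $D$,

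$$f(\mathbf p)=0,\qquad f(\mathbf q)=\tfrac14,\qquad f\le\tfrac1{10}\ \text{ on }D\cap\Sigma_0.\tag{16}$$

Two lemmas describe how the algorithm behaves on this instance.

**Lemma 5.2.** *For either relaxation, the relaxed problems of $\Delta^1$, $\Sigma'$ and $\Sigma_t$ have unique optimal solutions, with $\tau=0$ in the case of (PL). They give the points $\mathbf o$, $\mathbf p$ and $\boldsymbol\omega_t$, and their values are $1$, $1/3$ and more than $1/2$, respectively.*

*Proof.* We first consider $(\mathrm R_\Delta)$. The affine interpolant of $f$ on $\Delta^1$ equals $1$ at $\mathbf o$ and is at most $11/20$ at the other generators. The interpolant on $\Sigma'$ is $-z+\sum_\ell\mu_\ell\xi_\ell$. It equals $1/3$ at $\mathbf p\in\Sigma'$ and is at most $1/4$ at the other generators. This settles these two simplices.

Let $g_t$ be the interpolant on $\Sigma_t$. By (14), $g_t(\boldsymbol\omega_t)=\frac12+\nu_t$ with $\mu_t/8\le\nu_t\le\mu_t/4$. Let $\pi_t$ be the sum of the barycentric coordinates of $A_t$ in $\Sigma_t$, and put

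$$G_t=g_t+4\nu_t\pi_t.$$

Then $G_t\ge g_t$ on $\Sigma_t$. Since $\pi_t(\boldsymbol\omega_t)=0$, $\pi_t(\boldsymbol\omega_\infty)=\frac14$ and $g_t(\boldsymbol\omega_\infty)=\frac12$, we have

$$G_t(\boldsymbol\omega_t)=G_t(\boldsymbol\omega_\infty)=\tfrac12+\nu_t.$$

For $s=1,\dots,6$, we express $\boldsymbol\omega_{t+s}$ in the vertices of $\Sigma_t$ by substituting (13) into (14). If $s$ is odd, then $\pi_t=1/8$ and $\mathbf w_t$ has weight $1/24$. If $s$ is even, then $\pi_t=s/48\le1/8$ and $\mathbf w_t$ has weight zero. In both cases $\mathbf c$ has weight $1/2$, and $\mathbf w_{t+1},\dots,\mathbf w_{t+6}$ have total weight at most $3/8$. Since $\frac1{24}+\frac3{512}<\frac1{16}$, it follows that

$$G_t(\boldsymbol\omega_{t+s})\le\tfrac12+\big(\tfrac1{24}+\tfrac3{512}\big)\mu_t+\tfrac12\nu_t<\tfrac12+\nu_t.$$

Together with (15), this shows that $G_t(\boldsymbol\omega_\ell)\le\frac12+\nu_t$ for $\ell=0,\dots,6$, with equality only if $\ell\equiv t\pmod 7$.

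The remaining generators satisfy $z\le0$. The barycentric coordinate vector in $\Sigma_0$ of any point of $\Delta^1$ has 1-norm at most $3$. Because $\mathbf w_t=2\mathbf w_{t+7}-\mathbf a_{t+1}$, this norm is at most tripled on passing from $\Sigma_t$ to $\Sigma_{t+1}$. The affine function $G_t-z$ takes values in $[0,\mu_t]$ at the vertices of $\Sigma_t$. Therefore

$$|G_t-z|\le3^{t+1}\mu_t\le\tfrac3{10}\quad\text{on }\Delta^1,\tag{17}$$

and $G_t\le3/10$ at the remaining generators.

Hence $G_t\le\frac12+\nu_t$ on $D$, with equality only on the line through $\boldsymbol\omega_\infty$ and $\boldsymbol\omega_t$. On this line $\pi_t$ vanishes only at $\boldsymbol\omega_t$. Thus $\boldsymbol\omega_t$ is the unique maximizer of $g_t$ on $D\cap\Sigma_t$.

We turn to (PL). Its constant satisfies $M\ge f(\mathbf c)/\delta>1$. Let $G$ be the interpolant in the cases of $\Delta^1$ and $\Sigma'$, and let $G=G_t$ in the case of $\Sigma_t$. In each case $G\ge f$ at the vertices, and $\max_DG$ is the value found above. Also $G(\mathbf0)\ge-1/2$, by $\mathbf0\in D\cap\Sigma_0$ and (17). Every feasible solution of (PL) satisfies

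$$\mathbf d\boldsymbol\lambda-M\tau\le G(\mathbf V\boldsymbol\lambda)-\big(M+G(\mathbf0)\big)\tau\le\max_DG-\tau/2.$$

Therefore $\tau=0$ at the optimum, and (PL) has the same solution as $(\mathrm R_\Delta)$. □

**Lemma 5.3.** *The shape of $\Sigma_0$ can be chosen so that, for every $t$, the unique maximizer of (3) for $\Sigma_t$ and $\boldsymbol\omega_t$ is $K=A_{t+1}\cup\{\mathbf w_t\}$. For this set, $\mathbf u_K=\mathbf w_{t+7}$.*

*Proof.* Identify a line in $\mathbb R^n$ with $\mathbb R$, and let $\zeta>0$. Choose affinely independent vertices so that $A^\pm$ lies within distance $\zeta$ of $\pm3$, $\mathbf w_\ell$ within $\zeta$ of $(-1)^\ell$, and $\mathbf c$ within $\zeta$ of $0$. By (13), every $\mathbf w_t$ is within $\zeta$ of $(-1)^t$. Moving the vertices to these ideal positions changes each $\rho_K$ by at most $2\zeta$. The ideal configuration is the same for all $t$ up to reflection. It thus suffices to prove uniqueness there for even $t$, and then to take $\zeta$ small.

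In that configuration, the support of $\boldsymbol\omega_t$ has $k+4$ vertices:

- $\mathbf c$ at $0$, with weight $1/2$;
- the $k-1$ points of $A_{t+1}$ at $-3$, with total weight $1/8$;
- $\mathbf w_t$ at $1$, with weight $1/8$;
- three more points at $1$, each with weight $1/12$.

Let $|K|=k$. If $\mathbf c\in K$, then $-3/5\le u_K\le1$, so $\rho_K\le|u_K|\le1$. Otherwise, let $m_-$ and $m_+$ be the weights that $K$ has at $-3$ and at $1$. Then

$$\rho_K=\frac{4\min\{m_-,m_+\}}{m_-+m_+}\le2,$$

with equality exactly when $m_-=m_+$. If $K$ has two or more points at $1$, then $m_+\ge1/6>m_-$. If not, $K$ consists of $A_{t+1}$ and one point at $1$, and equality holds exactly when that point is $\mathbf w_t$. The last assertion follows from (2), (13) and (14). □

*Proof of Theorem 5.1.* By Lemma 5.2, the first relaxed solution is $\mathbf o$, whose support is $\{\mathbf c,\mathbf o'\}$. The algorithm therefore splits $\Delta^1$ into $\Sigma_0$ and $\Sigma'$. Up to the bounding of these two simplices, the candidates for the incumbent are $\mathbf0$, $\mathbf o$, $\mathbf p$ and $\boldsymbol\omega_0$. By (16), all of them have value at most $1/10$.

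We show by induction that, from then on, the incumbent value is at most $1/10$, the list contains some $\Sigma_t$, and every member of the list other than $\Sigma'$ lies in $\Sigma_0$. The bound of $\Sigma_t$ exceeds $1/2$ and that of $\Sigma'$ is $1/3$. Hence $\Sigma_t$ is not pruned, and $\Sigma'$ is not selected. The new subsimplices thus lie in $\Sigma_0$. Since $\mathbf0\in\Sigma_0$, their points $\boldsymbol\omega=\mathbf V\boldsymbol\lambda$ lie in $D\cap\Sigma_0$ even when $\tau>0$, and have value at most $1/10$ by (16). If the selected simplex is $\Sigma_t$, then $\Sigma_{t+1}$ takes its place by Lemma 5.3. This completes the induction. The optimal value is at least $f(\mathbf q)=1/4$. □

ω-SUBDIVISION ON A CURVED FEASIBLE SET

Step (S1) excludes vertices of small weight. The next example shows that Theorem 4.3 is false for ω-subdivision, which always takes $K=J$.

**Example 5.4.** Let $\Delta^1$ have vertices $(-1,0)$, $(1,0)$ and $(0,1)$, and let

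$$f=x^2+x,\qquad\varphi=0,\qquad D=\{(x,y)\mid x^2\le y\le1/4\}.$$

Then $F^*=3/4$. On the triangle with the same base and with apex $(p,q)$, where $0\le p\le1/2$ and $q>0$, the interpolant is $1+x-(1-p^2)y/q$. Its unique maximizer subject to $y\ge x^2$ is $(p',p'^2)$ with $p'=q/(2-2p^2)$, and the maximum exceeds $1$.

For $\Delta^1$ this point is $(1/2,1/4)$, which lies in $D$ and in the interior of $\Delta^1$. If $q=p^2$ and $0<p\le1/2$, then $0<p'\le p/3$. The point $(p',p'^2)$ then lies in $D$. Its weight on the apex is in $(0,1/9]$ and its weights on the two base vertices differ by at most $1/6$, so it is interior to the triangle. Thus ω-subdivision with $(\mathrm R_\Delta)$ has an infinite branch on which all bounds exceed $1$, and the algorithm does not terminate for any $\varepsilon\le1/4$.

## 6 Concluding remark

Whether ω-k-section needs strict convexity depends on how the face is selected. The distance criterion (3) can go on subdividing one face on which $f$ is almost affine, and never touch the vertex responsible for the error. The rule (S1)–(S3) avoids this for every continuous convex function and every nonempty compact feasible set, using the current simplex and its relaxed solution alone.

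Our bounds concern the depth of the tree, and the resulting bound on the number of iterations is exponential in that depth. We do not know whether the exponent $O(n^2)$ in Corollary 4.4 can be reduced for nonsmooth functions, nor the least dimension in which the rule (3) fails. We have not tested the new rule numerically.
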